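# The Exact Dimension-Free Kantorovich Condition for Powell's Symmetric Update with Arbitrary Recalculation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Kantorovich theorem decides, from bounds available at the starting point, that an equation has a solution and that an iteration will find it. For Newton's method the best condition of this kind is classical. Here we determine the best condition for a secant method whose matrix may be held fixed for any number of steps.

Let $g=\nabla f$. Given a symmetric Hessian approximation $G$ at $x$, the update of Powell (1970) gives at $x'$ the approximation

$$G^*=G+\frac{\mu s^T+s\mu^T}{\|s\|^2}-\frac{(s^T\mu)\,ss^T}{\|s\|^4},\qquad s=x'-x,\quad \mu=g(x')-g(x)-Gs. \tag{1}$$

Suppose that $f''$ has Lipschitz constant $K$ and that

$$\|G_0^{-1}\|\le\beta,\qquad \|G_0-f''(x_0)\|\le\delta,\qquad \|G_0^{-1}g(x_0)\|\le\eta. \tag{2}$$

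Dennis (1971, Theorem 4.2) proved convergence with unit steps, for every recalculation sequence, when

$$3\beta\delta<1,\qquad \beta K\eta\le\tfrac1{10}(1-3\beta\delta)^2. \tag{3}$$

His Theorem 3.3 is the same statement for the method of Broyden (1965), with $1/8$ in place of $1/10$. We prove both theorems under the condition

$$3\beta\delta<1,\qquad \beta K\eta\le\tfrac1{18}(1-3\beta\delta)(5-3\beta\delta). \tag{4}$$

The bound in (4) is at least $25/9$ times the bound in (3), and the ratio tends to infinity as $3\beta\delta\to1$.

For Powell's update, (4) is also necessary if the theorem is to hold in every dimension and for every recalculation sequence. Whenever (4) fails, we construct a smooth $f$ satisfying the hypotheses on which the iterates end in a cycle of period two. The example has large dimension, an indefinite Hessian and finitely many recalculations, all of which Dennis's theorem allows. We do not claim necessity for convex functions, for a fixed dimension, or for recalculation at every step.

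Much of the later theory is local. Broyden, Dennis and Moré (1973) proved superlinear convergence from sufficiently accurate initial data. Explicit local rates were given for Broyden's method by Lin, Ye and Zhang (2021), and for the DFP and BFGS methods by Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023). Argyros and George (2017) give sufficient semilocal conditions for Broyden's method under different hypotheses, on divided differences. We know of no earlier determination of the exact region under (2).

The bounded deterioration argument behind (3) charges the matrix error with the whole length of the path of the iterates. We instead compare the iterates with a continuous Newton path. A departure from that path increases the matrix error only to second order. Such a departure also forces the Newton path to be shorter than its Kantorovich majorant, and the length saved pays for the increase.

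## 2. A general theorem

All norms are Euclidean or spectral. We write $\bar N(x,r)$ for a closed ball, $X\langle v\rangle=v^TXv$, and

$$f''[x,y]=\int_0^1f''(x+t(y-x))\,dt.$$

Since $g(x')-g(x)=f''[x,x']s$, formula (1) is equivalent to

$$G^*=A+Q(G-A)Q,\qquad A=f''[x,x'],\quad Q=I-ss^T/\|s\|^2. \tag{5}$$

For quadratics this is Powell's identity.

**2.1 Definition.** A *recalculation sequence* is a finite or infinite sequence of integers $0=n_0<n_1<\cdots$. If $n_j$ is the last term, put $n_{j+1}=\infty$. *Cycle $j$* consists of the steps

$$x_{n+1}=x_n-G_j^{-1}g(x_n),\qquad n_j\le n<n_{j+1}.$$

For $j\ge1$, $G_j$ is the update of $G_{j-1}$ from $x=x_{n_{j-1}}$ to $x'=x_{n_j}$. The iteration stops if it reaches a zero of $g$.

The usual method has $n_j=j$. Another way of using a recalculation sequence is treated in Section 6.

**2.2 Definition.** Let $\beta,K,\eta>0$ and $\delta\ge0$. A problem is *of type* $(\beta,K,\delta,\eta)$ if $f''$ has Lipschitz constant at most $K$ on an open convex set $\Omega\subset\mathbb R^N$, $x_0\in\Omega$, and $G_0$ is a nonsingular symmetric matrix satisfying (2).

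The following theorem concerns matrices only.

**2.3 Theorem.** *Let $G_0$ be symmetric with $\|G_0^{-1}\|\le1$, and let*

$$G_i=A_i+Q_i(G_{i-1}-A_i)Q_i,\qquad i=1,\dots,j,$$

*with $A_i$ symmetric and $Q_i$ orthogonal projections. Let $C_0=G_0,C_1,\dots,C_{j+1}$ be symmetric, let $0=\rho_0<\rho_1\le\dots\le\rho_{j+1}=\rho$, and assume*

$$\|C_{i+1}-C_i\|\le\rho_{i+1}-\rho_i\quad(0\le i\le j),\qquad \sum_{i=1}^j\frac{\|A_i-C_i\|^2}{\rho_i}\le W.$$

*Choose $\theta,q\in(0,1)$ and $\lambda\ge0$ such that $\gamma=(1+\lambda^2/\theta)^{1/2}>(j+1)\lambda$, and put*

$$m=\frac1{\gamma-(j+1)\lambda},\qquad r=(1+\theta)\gamma-2\lambda,\qquad \Gamma=\Big(\theta+\frac{r^2}{1-\theta}\Big)^{1/2}\Big(1+\frac{1-\theta}{\theta}q^2\Big)^{1/2}.$$

*If $J$ is symmetric and*

$$\Gamma\rho+(1+q)mW+\|J-C_{j+1}\|<q, \tag{6}$$

*then $G_j$ is nonsingular and $\|I-G_j^{-1}J\|\le q$.*

**Proof:** Fix a unit vector $v$. Put $v_j=v$, $v_{i-1}=Q_iv_i$, $\alpha_i=\|v_i-v_{i-1}\|$ and $V_i=\sum_{k>i}\alpha_k^2$. As in the theory of products of projections (Halperin, 1962),

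$$\|v_i\|^2=1-V_i,\qquad \|v-v_i\|^2\le jV_i.$$

Hence $2v^Tv_i\ge2-(j+1)V_i$. For symmetric $X$ with $\|X\|\le1$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}|X\langle v_i\rangle-\theta X\langle v\rangle|&\le\|v_i-\sqrt\theta v\|\,\|v_i+\sqrt\theta v\|\\&=\big((\|v_i\|^2+\theta)^2-4\theta(v^Tv_i)^2\big)^{1/2}\\&\le\gamma(\|v_i\|^2+\theta)-2\lambda v^Tv_i\le r-V_i/m.\end{aligned}$$

Let $C=C_{j+1}$ and $R=G_j-C-\theta(G_0-C)$. Summing the identities $G_i\langle v_i\rangle=G_{i-1}\langle v_{i-1}\rangle+A_i\langle v_i\rangle-A_i\langle v_{i-1}\rangle$ gives

$$\begin{aligned}R\langle v\rangle={}&\sum_{i=0}^j\big((C_i-C_{i+1})\langle v_i\rangle-\theta(C_i-C_{i+1})\langle v\rangle\big)\\&+\sum_{i=1}^j\big((A_i-C_i)\langle v_i\rangle-(A_i-C_i)\langle v_{i-1}\rangle\big).\end{aligned}$$

Since $\sum_i(\rho_{i+1}-\rho_i)V_i=\sum_i\rho_i\alpha_i^2$, we obtain

$$|R\langle v\rangle|\le\rho r+\sum_{i=1}^j\Big(2\|A_i-C_i\|\alpha_i-\frac{\rho_i\alpha_i^2}m\Big)\le\rho r+mW.$$

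Thus $\|R\|\le\rho r+mW$.

Write $Rv=b+b'$ with $\|b\|\le\rho r$ and $\|b'\|\le mW$. Let $y=(G_0-C)v$, so that $\|y\|\le\rho$. Then

$$(G_j-C)v=\theta y+b+b',\qquad (G_j-G_0)v=b-(1-\theta)y+b',$$

and

$$\|\theta y+b\|^2+\frac\theta{1-\theta}\|b-(1-\theta)y\|^2=\theta\|y\|^2+\frac{\|b\|^2}{1-\theta}.$$

The Cauchy–Schwarz inequality and (6) now yield

$$\|(G_j-J)v\|+q\|(G_j-G_0)v\|<q\le q\|G_0v\|.$$

Therefore $\|(G_j-J)v\|<q\|G_jv\|$ for every unit $v$. So $G_j$ is nonsingular and $\|(G_j-J)G_j^{-1}\|\le q$. Transposition completes the proof. ∎

## 3. The Newton path and the scalar iteration

Replacing $f(x)$ by $\beta(\beta K)^2f(x/(\beta K))$ and $G_0$ by $\beta G_0$ only rescales the iterates. It changes the type to $(1,1,\beta\delta,\beta K\eta)$. We may therefore take $\beta=K=1$.

Assume (4), and put

$$T=\tfrac13-\delta,\qquad \sigma(t)=1-\delta-t,\qquad \phi(t)=\tfrac23(T-t)+\tfrac12(T-t)^2,\qquad h=\phi(0).$$

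Then $\phi'=-\sigma$, and (4) says that $T>0$ and $\eta\le h$. The smaller root $t^*$ of $t=\eta+\delta t+t^2/2$ satisfies $t^*\le T$. In this section we assume $\bar N(x_0,t^*)\subset\Omega$.

Let $F=G_0^{-1}g$ and $d=-F(x_0)/h$. Then $\|d\|\le\eta/h\le1$, the derivative $F'$ has Lipschitz constant at most 1, and $\|F'(x)-I\|\le\delta+\|x-x_0\|$. We use the continuation path of Davidenko (1953), parametrized by the majorant.

**3.1 Lemma.** *There is a path $p:[0,T]\to\bar N(x_0,t^*)$ with $p(0)=x_0$ and $F(p(t))=-\phi(t)d$. Its velocity $v=p'$ is Lipschitz and $\|v\|\le1$. If $L(t)$ is its length up to time $t$ and $D=T-L(T)$, then*

$$\int_0^T\frac{\|v-d\|^2}{\delta+t}\,dt\le2D,\qquad \int_0^T\phi\,\|v'\|^2dt\le2D. \tag{7}$$

**Proof:** Solve $p'=\sigma(t)F'(p)^{-1}d$ with $p(0)=x_0$. Then $\sigma(L)L'\le\sigma(t)\|d\|$, so $\int_0^{L(t)}\sigma\le\|d\|\int_0^t\sigma$. Hence $L(t)\le\min(t,t^*)$. The solution therefore exists on $[0,T]$, with $\|F'(p)^{-1}\|\le1/\sigma$ and $\|v\|\le1$. Integration gives $F(p)=-\phi d$. Also

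$$\int_0^T(1-\|v\|^2)\,dt\le2\int_0^T(1-\|v\|)\,dt=2D.$$

Squaring $\|v-\sigma d\|=\|(I-F'(p))v\|\le(1-\sigma)\|v\|$ gives

$$\|v-d\|^2\le(1-\sigma)(\|d\|^2-\|v\|^2).$$

This proves the first inequality in (7).

The function $v/\sigma=F'(p)^{-1}d$ is Lipschitz, and its derivative has norm at most $\sigma^{-2}$ almost everywhere. That is, $\|\sigma v'+v\|\le1$, or equivalently

$$\Big(\frac{1-\|v\|^2}{\sigma}\Big)'\ge\|v'\|^2.$$

So $1-\|v(t)\|^2\ge\sigma(t)\int_0^t\|v'\|^2$. Integrating over $[0,T]$ gives the second inequality. ∎

The point $x^*=p(T)$ is a zero of $g$.

Next apply the scalar secant method to $\phi$, with the given recalculation sequence and $t_0=0$. Write $\phi_n=\phi(t_n)$ and $\tau_n=T-t_n$. In cycle 0, set $t_{n+1}=t_n+\phi_n$. In cycle $j\ge1$ we always write $a=n_{j-1}$ and $b=n_j$, and set

$$t_{n+1}-t_n=\frac{\phi_n}{\sigma_j}=c_n(t_b-t_a),\qquad \sigma_j=\frac23+\frac{\tau_a+\tau_b}2,\qquad c_n=\frac{\phi_n}{\phi_a-\phi_b}.$$

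Define

$$U_0=\tfrac13,\qquad U_1=\tfrac1{18},\qquad U_2=\tfrac1{93},\qquad U_j=U_{j-1}/24\quad(j\ge3).$$

**3.2 Lemma.** *The $\tau_n$ are positive and strictly decreasing, and $\tau_{n_j}\le U_j$. Moreover:*

*(i) In cycle $j\ge2$, $c_n\le\frac34U_{j-2}$.*

*(ii) In cycle 1, $t_{n+1}-t_n\le1/22$, and $c_n\le1/6$ if $n\ge2$.*

*(iii) $\tau_1\le1/18$ and $\phi_1\le25/648$. If $n_1=1$, then $(1+c_1)\sqrt{2\phi_1}\le1/3$.*

**Proof:** In cycle 0, $\tau_{n+1}=\tau_n/3-\tau_n^2/2\le1/18$. In later cycles,

$$\tau_{n+1}=\frac{\tau_n(\tau_a+\tau_b-\tau_n)}{4/3+\tau_a+\tau_b}.$$

Positivity and monotonicity follow. For $n=b$ the right side increases with both $\tau_a$ and $\tau_b$, which gives $\tau_{n_j}\le U_j$ by induction. In cycle $j+1$ we have

$$c_n\le\frac{\phi_{b+1}}{\phi_b-\phi_{b+1}}=\frac{\tau_a-\tau_{b+1}}{4/3+\tau_b+\tau_{b+1}}\le\tfrac34U_{j-1},$$

which proves (i).

All divided differences of $-\phi$ on $[0,T]$ lie in $[2/3,1]$, so $\phi_{n+1}\le\phi_n/3$. This gives the bound on $c_n$ in (ii).

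Since $T/6\le\tau_1\le1/18$,

$$\phi_1\le\tfrac{25}{36}\big(\tfrac T3-\tfrac{T^2}2\big)\le\tfrac{25}{648},\qquad \bar\sigma:=\tfrac23+\tfrac12(T+\tau_1)\ge\tfrac23+\tfrac7{12}T.$$

With these bounds, the inequalities $22\phi_1\le\bar\sigma$ and $18\phi_1\le\bar\sigma^2$ follow from

$$825T^2-487T+72\ge0,\qquad 949T^2-488T+64\ge0.$$

Both discriminants are negative. In cycle 1, $t_{n+1}-t_n\le\phi_b/\sigma_1$. This quotient increases with $\tau_b$, so it is at most $\phi_1/\bar\sigma\le1/22$. Finally, $1+c_1=1/\bar\sigma$ when $n_1=1$. ∎

The next lemma bounds the error of linear extrapolation along the path.

**3.3 Lemma.** *For $n$ in cycle $j\ge1$, let*

$$\xi_n=c_n\big(p(t_b)-p(t_a)\big)-\big(p(t_{n+1})-p(t_n)\big).$$

*Then $\|\xi_n\|\le X_j\sqrt D$, where $X_1=.099$, $X_2=.022$, and $X_j=5U_j$ for $j\ge3$.*

**Proof:** Integration by parts gives $\xi_n=-\int kv'\,dt$. The kernel $k$ rises linearly from 0 to $t_{n+1}-t_n$ on $[t_a,t_b]$, is constant on $[t_b,t_n]$, and falls linearly to 0 on $[t_n,t_{n+1}]$. It vanishes elsewhere.

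Put $\tau=T-t$. Let $H=1/22$ if $j=1$, and $H=U_j$ otherwise. By Lemma 3.2, $k\le\min(\tau,H)$, $k=0$ for $\tau\ge U_{j-1}$, and

$$k\le H\,\frac{U_{j-1}-\tau}{U_{j-1}-U_j}\qquad(U_j\le\tau\le U_{j-1}).$$

Using (7) and $\phi\ge2\tau/3$, we get

$$\|\xi_n\|^2\le3D\int\frac{k^2}\tau\,d\tau\le3DH^2\Big(\frac12+\ln\frac{U_j}H+\mathcal I\big(U_{j-1}/U_j\big)\Big),$$

where

$$\mathcal I(x)=\int_0^1\frac{(x-1)(1-y)^2}{1+(x-1)y}\,dy.$$

The function $\mathcal I$ is increasing, and $\mathcal I(6)=(36\ln6-42.5)/25<.8802$. Together with $\ln(11/9)<.2007$, this settles $j=1,2$. For $j\ge3$ use $\mathcal I(24)\le23/3$. ∎

## 4. Convergence of the double rank and single rank methods

**4.1 Theorem.** *Let the problem be of type $(\beta,K,\delta,\eta)$ and let (4) hold. Assume $\bar N(x_0,2t^*-\eta)\subset\Omega$, where*

$$t^*=\frac{1-\beta\delta-\big((1-\beta\delta)^2-2\beta K\eta\big)^{1/2}}{\beta K}.$$

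*Then, for every recalculation sequence, Powell's method is well defined, remains in this ball, and converges to a stationary point $x^*\in\bar N(x_0,t^*)$. For $n\ge1$,*

$$\|x_{n+1}-x^*\|\le\frac n{n+1}\|x_n-x^*\|,\qquad \|x_n-x^*\|\le\frac{t^*-\eta}n. \tag{8}$$

*If $n_j=j$ for all $j$, convergence is finite or Q-superlinear.*

**Proof:** Take $\beta=K=1$, use the notation of Section 3, and put $e_n=x_n-x^*$.

*(a) Cycle 0.* The map $\Psi(x)=x-F(x)$ satisfies

$$\|\Psi(x)-x_0\|\le\eta+\delta\|x-x_0\|+\tfrac12\|x-x_0\|^2,\qquad \|\Psi'(x)\|\le\delta+\|x-x_0\|.$$

It maps $\bar N(x_0,t^*)$ into itself with Lipschitz constant at most $1/3$. The usual majorant induction gives

$$\|x_n-x_0\|\le t_n,\quad \|e_n\|\le\tau_n\quad(n\le n_1),\qquad \|e_1\|\le t^*-\eta\le\tfrac1{18}. \tag{9}$$

This proves the theorem if $n_1=\infty$. Assume from now on that $n_1$ is finite.

In cycle 0 we have $\Psi(p(t_n))=p(t_n)+(t_{n+1}-t_n)d$, so

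$$\|x_{n+1}-p(t_{n+1})\|\le\tfrac13\|x_n-p(t_n)\|+\int_{t_n}^{t_{n+1}}\|v-d\|\,dt.$$

Now $\int_0^{t_1}(\delta+t)\,dt=\phi_1$ and $\int_{t_1}^T(\delta+t)\,dt\le\tau_1/3$. By (7) and the Cauchy–Schwarz inequality,

$$\|x_1-p(t_1)\|^2\le2\phi_1D,\qquad \|x_n-p(t_n)\|^2\le2\Big(\frac{\phi_1}9+\frac{\tau_1}3\Big)D\quad(2\le n\le n_1). \tag{10}$$

In either case $\|x_{n_1}-p(t_{n_1})\|\le.278\sqrt D$.

*(b) Comparison points.* Put $\bar D=\min(D,.01)$ and $\rho=1/3-\bar D$. We define points $p_n$ and numbers $\ell_n$ for $n=0$ and $n_1\le n\le\infty$. Always $(p_0,\ell_0)=(x_0,\delta)$ and $(p_\infty,\ell_\infty)=(x^*,\rho)$.

If $D\le.01$, let $p_n=p(t_n)$ and $\ell_n=\delta+L(t_n)$.

If $D>.01$, put $\kappa=\bar D/D$ and let

$$p_{n_1}=(1-\kappa)x_{n_1}+\kappa p(t_{n_1}),\qquad \ell_{n_1}=\delta+(1-\kappa)t_{n_1}+\kappa L(t_{n_1}),$$

with $(p_n,\ell_n)=(x^*,\rho)$ for $n>n_1$.

Set $z_n=x_n-p_n$. In both cases, (9), (10) and Lemmas 3.1 and 3.2 give

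$$\|p_n-p_k\|\le\ell_n-\ell_k\quad(k\le n),\qquad \ell_{n_i}\ge\rho-U_i,\qquad \|z_{n_1}\|\le.278\sqrt{\bar D}. \tag{11}$$

*(c) Contraction in cycle $j\ge1$.* Define $Z_j,W_j,q_j$ by Table I for $1\le j\le4$. Put $Z_0=0$, and for $j\ge5$ put

$$Z_j=\frac{.52}j,\qquad W_j=.87,\qquad q_j=1-\frac{1.01}{j+1}.$$

Let $\omega_j=\frac12\max(Z_{j-1},Z_j)$.

**TABLE I**

Constants for Theorem 2.3 with $\theta=1/4$. The last four columns are upper bounds.

| $j$ | $Z_j$ | $W_j$ | $q_j$ | $\lambda$ | $m$ | $r$ | $\Gamma$ | left side of (13) |
|---|---|---|---|---|---|---|---|---|
| 1 | .278 | .150 | .423 | 2/3 | 3 | .750 | 1.240 | .4213 |
| 2 | .240 | .382 | .520 | .30 | 3.76 | .858 | 1.494 | .5188 |
| 3 | .215 | .545 | .610 | .20 | 3.61 | .947 | 1.750 | .6096 |
| 4 | .146 | .646 | .690 | .14 | 2.96 | 1.019 | 1.993 | .6875 |

Let $n$ be in cycle $j$. Suppose that $x_0,\dots,x_n\in\Omega$, that $\|z_{n_i}\|\le Z_i\sqrt{\bar D}$ for $i\le j$, and that $\|z_n\|\le Z_j\sqrt{\bar D}$. We claim that $G_j$ is nonsingular and that

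$$\|I-G_j^{-1}J\|\le q_j\quad\text{for }J=f''[x_n,x^*]\text{ and for }J=f''[p_k,x_k],\ k\in\{a,b,n\}. \tag{12}$$

Apply Theorem 2.3 with

$$A_i=f''[x_{n_{i-1}},x_{n_i}],\qquad C_i=f''[p_{n_{i-1}},p_{n_i}],\qquad \rho_i=\tfrac12(\ell_{n_{i-1}}+\ell_{n_i})\qquad(1\le i\le j).$$

Take $C_{j+1}=f''[p_n,x^*]$ or $f''(p_k)$, according to the choice of $J$. By (2) and (11), $\|C_{i+1}-C_i\|\le\rho_{i+1}-\rho_i$. (For $k=a$ the last of these reads $\|f''(p_a)-C_j\|\le(\ell_b-\ell_a)/2\le\rho-\rho_j$.) Also

$$\|A_i-C_i\|\le\tfrac12(Z_{i-1}+Z_i)\sqrt{\bar D},\qquad \|J-C_{j+1}\|\le\omega_j\sqrt{\bar D}.$$

By (11), $\rho_1\ge.12888$, $\rho_2\ge.29017$, $\rho_3\ge.31773$, and $\rho_i\ge.323$ for $i\ge4$. Direct addition shows that we may take $W=W_j\bar D$ for $j\le4$. The same holds for $j\ge5$, because

$$\sum_{k\ge5}\frac14\Big(\frac1k+\frac1{k+1}\Big)^2\le\frac{121}{120}\sum_{k\ge5}\frac1{k(k+1)}=\frac{121}{600}$$

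and $.646+(.125^2+.52^2\cdot121/600)/.323<.87$. Thus (6) follows from

$$\Gamma\big(\tfrac13-\bar D\big)+(1+q_j)mW_j\bar D+\omega_j\sqrt{\bar D}<q_j. \tag{13}$$

For $j\le4$, substitute the bounds in Table I. The left side is then increasing in $\sqrt{\bar D}\in[0,.1]$, and the last column bounds its value at $.1$.

For $j\ge5$, put $\varepsilon=1/(j+1)\le1/6$ and choose $\theta=1/3$, $\lambda=.4\varepsilon$. Then $m\le5/3$ and $r\le4/3-2\lambda+2\lambda^2$, so $1/3+3r^2/2\le3-8\lambda+14\lambda^2$. The arithmetic–geometric mean inequality gives

$$\Gamma\le\tfrac12\big(3-8\lambda+14\lambda^2+1+2q_j^2\big)=3-3.62\varepsilon+2.1401\varepsilon^2\le3-3.26\varepsilon.$$

Since $\omega_j\le.44\varepsilon$, the left side of (13) is at most

$$1-1.086\varepsilon+(1.8\varepsilon-.1)\bar D+.044\varepsilon\le1-1.024\varepsilon<q_j.$$

This proves (12).

*(d) Induction.* Under the assumptions of (c), inequality (12) gives $\|e_{n+1}\|\le q_j\|e_n\|$. The errors therefore decrease strictly until they vanish, so the updates are defined, and $x_{n+1}\in\bar N(x^*,t^*-\eta)\subset\Omega$. Since $Z_{j+1}\le Z_j$, the induction continues once we show

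$$\|z_{n+1}\|\le Z_{j+1}\sqrt{\bar D}. \tag{14}$$

For $j\ge2$ we use the numerical inequality

$$q_j\Big(Z_j+\tfrac34U_{j-2}(Z_{j-1}+Z_j)\Big)+X_j\le Z_{j+1}. \tag{15}$$

For $j=2,3,4$ its left side is less than $.2142$, $.1450$, $.1029$, respectively. For $j\ge5$ it follows from

$$.2\,U_{j-2}\le\frac{.0052}{j(j+1)}=Z_{j+1}-q_jZ_j.$$

This holds at $j=5$, and it persists because the left side is divided by 24 at each step.

Suppose $D>.01$. Then $z_{n+1}=e_{n+1}$. For $j=1$, (14) follows from $q_1/18\le.1Z_2$. For $j\ge2$ we also have $z_n=e_n$, and (14) follows from $q_jZ_j\le Z_{j+1}$.

Suppose $D\le.01$. Put $M_k=I-G_j^{-1}f''[p_k,x_k]$, so that

$$x_k-G_j^{-1}g(x_k)=p_k-G_j^{-1}g(p_k)+M_kz_k.$$

By the secant equation, the left side has the same value at $k=a$ and $k=b$. Hence

$$G_j^{-1}\big(g(p_b)-g(p_a)\big)=p_b-p_a+M_bz_b-M_az_a.$$

Along the Newton path, $g(p_n)=-c_n(g(p_b)-g(p_a))$. Taking $k=n$ therefore gives the exact recurrence

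$$z_{n+1}=M_nz_n+c_n(M_bz_b-M_az_a)+\xi_n.$$

For $j\ge2$, (14) now follows from (12), (15) and Lemmas 3.2 and 3.3.

For $j=1$ we have $z_a=0$ and

$$\|z_n\|+c_n\|z_b\|\le\tfrac13\sqrt D.$$

When $n=1$ this is (10) with Lemma 3.2(iii). When $n\ge2$ it follows from $c_n\le1/6$ and $\frac76(.278)<\frac13$. Since $q_1/3+X_1=Z_2$, (14) holds here too.

*(e) Rates.* In cycle $j\ge1$ we have $j\le n$ and $q_j\le j/(j+1)$. In cycle 0 the contraction factor is $1/3$. With (9), this proves (8).

For $n_j=j$ we use the Frobenius norm argument of Broyden, Dennis and Moré (1973). Put $s_n=x_{n+1}-x_n$, $E_n=G_n-f''(x^*)$ and $\Delta_n=f''[x_n,x_{n+1}]-f''(x^*)$. By (5),

$$E_{n+1}=QE_nQ+(\Delta_n-Q\Delta_nQ).$$

The two terms are orthogonal in the Frobenius inner product, so

$$\|E_{n+1}\|_F^2\le\|E_n\|_F^2-\|E_ns_n\|^2/\|s_n\|^2+\|\Delta_n\|_F^2.$$

By (8), $\sum\|\Delta_n\|_F^2<\infty$. Hence $\|E_ns_n\|/\|s_n\|\to0$. For a convergent unit-step iteration with $f''(x^*)$ nonsingular, this implies Q-superlinear convergence (Dennis and Moré, 1974). ∎

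**4.2 Theorem.** *Theorem 4.1 also holds for Broyden's update $G^*=G+\mu s^T/\|s\|^2$, with $g$ any map whose Jacobian has Lipschitz constant at most $K$. Here $g'$ replaces $f''$, $G_0$ need not be symmetric, and $x^*$ is a zero of $g$.*

**Proof:** The update is $G^*=A+(G-A)Q$, where $A$ is the mean Jacobian. Replace every matrix $X$ in Theorem 2.3 by the symmetric matrix

$$\hat X=\begin{pmatrix}0&X^T\\X&0\end{pmatrix},$$

and every projection $Q$ by $\operatorname{diag}(Q,I)$. Norms are preserved, the update takes the form (5), and $\hat G^{-1}\hat J=\operatorname{diag}(G^{-1}J,G^{-T}J^T)$. Thus Theorem 2.3 holds for Broyden's update. Section 3 and parts (a)–(d) use symmetry nowhere else. In (e), use $E_{n+1}=E_nQ+\Delta_n(I-Q)$. ∎

## 5. A class of counterexamples

Many small projections can turn a vector with almost no loss of length. This is the familiar Zeno effect; see, for example, Kopecká and Paszkiewicz (2017) for its use with products of projections. We need a version whose directions can be produced by the iteration itself.

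**5.1 Lemma.** *For every $\bar\mu<1$ there are a finite-dimensional Euclidean space $V$, unit vectors $e,u_1,\dots,u_M\in V$, and a symmetric $S_0$ with $0\le S_0\le I$ and $S_0e=0$, having the following properties. Put*

$$Q_k=I-u_ku_k^T,\qquad S_k=Q_kS_{k-1}Q_k,\qquad w_k=S_{k-1}u_k,\qquad P_{kj}=Q_{k+1}\cdots Q_{j-1},$$

*where an empty product is $I$. Then:*

*(i) $w_1,\dots,w_M$ are linearly independent and orthogonal to $e$.*

*(ii) For each $k\ge0$, the vectors $P_{kj}u_j$, $k<j\le M$, are linearly independent.*

*(iii) $S_M\langle e\rangle>\bar\mu$.*

**Proof:** Take orthonormal vectors $e,y_1,y_2,\dots$ and let $V_k=\operatorname{span}(e,y_1,\dots,y_k)$. Fix $\alpha\in(0,\pi/2)$ with $\cos^2\alpha>\bar\mu$. For small $\gamma>0$, put

$$S_0=y_1y_1^T+\gamma\sum_{k\ge2}y_ky_k^T,\qquad u_1=e\cos\alpha+y_1\sin\alpha.$$

Let $\mu_k=S_k\langle e\rangle$, and for $k\ge1$ let $\psi_k$ be the angle between $e$ and $S_ke$. We have $\mu_1=\sin^2\alpha\cos^2\alpha>0$.

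For $k\ge2$, the space $V_{k-1}$ is invariant under $S_{k-1}$, and $S_{k-1}y_k=\gamma y_k$. Choose a unit vector $p\in V_{k-1}$ orthogonal to $S_{k-1}e$ with $p^Te=\sin\psi_{k-1}$. Set $u_k=(p+y_k)/\sqrt2$. Then $e^Tw_k=0$, and

$$\mu_k=\mu_{k-1}+(u_k^Te)^2S_{k-1}\langle u_k\rangle\ge\mu_{k-1}+\tfrac\gamma4\sin^2\psi_{k-1}.$$

Since $\mu_k\le1$, some $M\le\gamma^{-3/2}+1$ satisfies $\sin^2\psi_M\le4\sqrt\gamma$. Restrict everything to $V=V_M$. Each of $w_j$ and $P_{kj}u_j$ lies in $V_j$ and has a nonzero $y_j$ component. This proves (i) and (ii).

Write $S_k=v_kv_k^T+R_k$, where $v_k=Q_k\cdots Q_1y_1$ and $0\le R_k\le\gamma I$. If $\gamma\le\mu_1/2$, then $(v_k^Te)^2\ge\mu_1/2$ for $k\ge1$. For $k\ge2$, the equation $e^Tw_k=0$ then gives $(v_{k-1}^Tu_k)^2\le2\gamma^2/\mu_1$. Consequently

$$\|v_M\|^2=\cos^2\alpha-O(\sqrt\gamma).$$

The component of $S_Me=(v_M^Te)v_M+R_Me$ orthogonal to $e$ has norm at most $\sin\psi_M$. So the component of $v_M$ orthogonal to $e$ tends to zero with $\gamma$. Thus $\mu_M\ge(v_M^Te)^2\to\cos^2\alpha$, which proves (iii). ∎

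**5.2 Theorem.** *Let $\beta,K,\eta>0$ and $\delta\ge0$ violate (4). Then there are a dimension $N$, a problem of type $(\beta,K,\delta,\eta)$ with $\Omega=\mathbb R^N$ and $f\in C^\infty$, and a finite recalculation sequence, for which Powell's method is well defined and eventually alternates between two distinct points.*

**Proof:** Take $\beta=K=1$ and let $\delta'=\min(\delta,1/3)$. Since (4) fails, we can choose $t$ slightly larger than $1/3-\delta'$ so that

$$\rho:=\delta'+t\in\big(\tfrac13,\tfrac12\big),\qquad \eta':=(1-\delta')t-\tfrac12t^2<\eta.$$

It suffices to construct an example of type $(1,K',\delta',\eta')$ with $K'=\eta/\eta'>1$. Replacing $f(x)$ by $K'^2f(x/K')$ then gives the required type.

Put $\sigma=1-\rho$, so that $\rho<\sigma<2\rho$. The construction depends on a parameter $\kappa\in[1/2,1]$, which will be fixed last.

*(a) The matrices.* Apply Lemma 5.1 with $\bar\mu=\sigma/(2\rho)$. Adjoin orthonormal vectors $b_0,\dots,b_M$ orthogonal to $V$. Extend each $S_k$ by zero and each $Q_k$ by the identity. Let $\Pi$ be the orthogonal projection onto $V\cap e^\perp$, and put

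$$A=\sigma ee^T+\Lambda\Big(\Pi+b_0b_0^T+\sum_{k=1}^M(w_kb_k^T+b_kw_k^T)\Big),\qquad G_0=A+\rho(ee^T-\kappa S_0).$$

By Lemma 5.1(i), the matrix multiplying $\Lambda$ annihilates $e$ and is nonsingular on $e^\perp$. As $\Lambda\to\infty$, therefore, $A^{-1}\to ee^T/\sigma$ and

$$\frac{\det(A-2\kappa\rho S_M)}{\det A}\to1-\frac{2\kappa\rho}{\sigma}S_M\langle e\rangle.$$

Fix $\Lambda$ so large that $\|A^{-1}\|=1/\sigma$, that $\|G_0^{-1}\|=1$ for all $\kappa$, and that

$$\det(A-2\kappa\rho S_M)\ \text{ has opposite signs at }\kappa=\tfrac12\text{ and }\kappa=1. \tag{16}$$

Each matrix $A-\kappa\rho S_k$ is nonsingular, because $\rho<\sigma$.

*(b) The function and the first steps.* Write $x=\xi e+y$ with $y\perp e$, and let

$$c(x)=-\tfrac16\xi^3+\tfrac12\xi\,S\langle y\rangle,\qquad S=\kappa S_0,\qquad\text{so that}\qquad c''(x)=\begin{pmatrix}-\xi&(Sy)^T\\Sy&\xi S\end{pmatrix}.$$

We have $\|c''(x)\|\le\|x\|$. For an orthogonal projection $S$ this reduces to a $2\times2$ calculation, and every $S$ with $0\le S\le I$ is a convex combination of orthogonal projections. Since $c''$ is linear, its Lipschitz constant is at most 1.

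Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Set

$$f(x)=\tfrac12A\langle x\rangle+\chi\big(\varepsilon\ln(2\|x\|/t)\big)c(x),\qquad x_0=-te.$$

This $f$ is quadratic in a ball about 0. For $i=1,2,3$, the $i$th derivative of the cutoff factor is $O(\varepsilon\|x\|^{-i})$. Hence $f''$ has Lipschitz constant at most $1+O(\varepsilon)$, which is less than $K'$ for small $\varepsilon$. Moreover

$$G_0-f''(x_0)=\delta'(ee^T-\kappa S_0),\qquad G_0^{-1}g(x_0)=-\eta'e,$$

so (2) holds.

A step with $G_0$ sends $-\tau e$ to $-\tau(\rho-\chi\tau/2-\varepsilon\chi'\tau/6)e$. For small $\varepsilon$ and $0<\tau\le t$, the factor in parentheses lies in $(0,\rho]$. Keep $G_0$ until an iterate $-\tau e$ is inside the quadratic ball. From then on, recalculate at every iterate until we say otherwise.

The first update changes only the $(e,e)$ entry, to $\sigma+t^2/(2(t-\tau))>\sigma$. The next iterate is thus strictly between $-\tau e$ and 0. The second update changes that entry to $\sigma$, giving the matrix $A-\kappa\rho S_0$. The following step lands exactly at 0.

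*(c) Restarting in a chosen direction.* Suppose a step $s$, made with a freshly updated matrix $G$, lands at a stationary point $\bar x$ distinct from all earlier iterates. Suppose also that $f$ is quadratic near $\bar x$, with Hessian $\tilde A$.

Fix a smooth bump function equal to 1 near $\bar x$, supported where $f$ is quadratic and away from the earlier iterates. Add to $f$ its product with a quadratic whose coefficients are $O(\epsilon)$. In this way we can give $g(\bar x)$ any value $\bar g=O(\epsilon)$, and change $\tilde A$ by any symmetric matrix of size $O(\epsilon)$. The iterates up to $\bar x$ are unaffected, and the Lipschitz constant grows by $O(\epsilon)$.

Given a unit vector $u\perp s$, choose

$$\bar g=-\epsilon Gu+\epsilon^2G\langle u\rangle\,s/\|s\|^2.$$

In (1) we have $\mu=\bar g$. The updated matrix $G'$ therefore satisfies $G'=G+O(\epsilon)$ and

$$G'u=Gu+s(\bar g^Tu)/\|s\|^2=-\bar g/\epsilon.$$

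So the next step is $\epsilon u$. We call this a *restart along $u$*.

*(d) Realizing the projections.* We show by induction on $k=0,\dots,M$ that the situation in (c) can be reached with $s$ parallel to $b_k$, and with $E=G-\tilde A$ satisfying

$$E=-\kappa\rho S_k+\sum_{0\le i<k}(b_ir_i^T+r_ib_i^T)\quad\text{for some }r_i\in V, \tag{17}$$

$$P_{kj}^TEP_{kj}u_j=-\nu Gb_j\quad(k<j\le M),\qquad \nu=\kappa\rho/\Lambda. \tag{18}$$

In addition, $\tilde A-A$ and the $r_i$ can be made as small as we wish.

For $k=0$, restart at the origin along $b_0$, choosing the new local Hessian so that $E$ remains $-\kappa\rho S_0$. Since $Eb_0=0$, the step $\epsilon b_0$ lands at a stationary point. The update leaves $Gb_j=\Lambda w_j$ unchanged for $j\ge1$, because $s$ and $\bar g$ lie in $\operatorname{span}(e,b_0)$. This gives (18).

Given stage $k<M$, restart along $u_{k+1}$. For $j>k$ we have $(G'-G)b_j=a_jb_k$ with $a_j=O(\epsilon)$. By Lemma 5.1(ii), the equations

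$$r_k^TP_{kj}u_j=-\nu a_j\qquad(k<j\le M)$$

have a solution $r_k\in V$ of least norm, and $r_k=O(\epsilon)$. Put $E'=E+b_kr_k^T+r_kb_k^T$, and choose the new local Hessian to be $\tilde A'=G'-E'$. Then (18) holds for $E'$ and $G'$. In particular,

$$g(\bar x+\epsilon u_{k+1})=-\epsilon E'u_{k+1}=\epsilon\nu G'b_{k+1}.$$

By (5), the next matrix is $G''=\tilde A'+Q_{k+1}E'Q_{k+1}$. Since $E'b_j=0$ for $j>k$, we have $G''b_j=\tilde A'b_j=G'b_j$ for those $j$. The next step is thus $-\epsilon\nu b_{k+1}$, and it lands at a new stationary point. For small $\epsilon$, both steps stay where the bump function is 1, and both matrices are nonsingular. The new error $Q_{k+1}E'Q_{k+1}$ satisfies (17) and (18) at stage $k+1$.

There are finitely many restarts. Choosing the successive values of $\epsilon$ small enough keeps the Lipschitz constant below $K'$. By compactness, the bump radii and the values of $\epsilon$ can be chosen independently of $\kappa\in[1/2,1]$. All the matrices then depend continuously on $\kappa$.

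*(e) The cycle.* At stage $M$, the matrix $2G-\tilde A=\tilde A+2E$ is as close as we wish to $A-2\kappa\rho S_M$. By (16) and continuity, there are a value of $\kappa$ and a unit vector $v$ such that $\tilde Av=2Gv$. Fix this $\kappa$.

At the last landing point $\bar x$, use one more bump to set $g(\bar x)=-\epsilon Gv$, leaving $\tilde A$ unchanged. Do not recalculate at $\bar x$ or afterwards. The next iterate is $\bar x+\epsilon v$, where the gradient is

$$-\epsilon Gv+\epsilon\tilde Av=\epsilon Gv.$$

The iterate after that is $\bar x$ again. ∎

## 6. Discussion

In terms of the Kantorovich radius, (4) says that

$$\beta(\delta+Kt^*)\le\tfrac13.$$

The restriction $3\beta\delta<1$ in Dennis's theorem is thus necessary, but the square in (3) is not.

Theorem 4.1 also needs a smaller domain than the earlier result. With $\beta=K=1$, the radius $r_0$ that Dennis's general theorem gives for Powell's update satisfies

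$$r_0-\eta=3\delta r_0+\tfrac52r_0^2\ge3(t^*-\eta).$$

Hence $r_0>2t^*-\eta$.

One could instead update the matrix after every step and put it to use only at the recalculation indices. Our proof covers the region (3) under this convention as well. With $\beta=K=1$, condition (3) gives $t^*\le.45T$. Therefore

$$\|e_1\|\le.45T\big(\tfrac13-.775T\big)\le Z_1\sqrt{\bar D},\qquad\text{where now }\bar D=\min(T-t^*,.01).$$

Take $(p_n,\ell_n)=(x^*,1/3-\bar D)$ for $n\ge1$. After the initial steps with $G_0$, step $n$ uses a matrix obtained from $j\le n$ consecutive updates. Part (c) of the proof of Theorem 4.1 then gives inductively $\|e_{n+1}\|\le q_n\|e_n\|\le Z_{n+1}\sqrt{\bar D}$. The full region (4) is claimed only under Definition 2.1.

The sharpness of (4) for Broyden's single rank update is not settled here. For Powell's update, the examples of Section 5 use both a growing dimension and an indefinite Hessian. It would be interesting to know whether the region becomes larger when $G_0$ is required to be positive definite.
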